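# ON SEQUENTIAL RANDOM DISTORTION TESTING WITH TWO SEPARATE TOLERANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential random distortion testing (SeqRDT) decides whether the empirical mean of an unknown non-stationary signal stays within a tolerance. It is built on an unbiased threshold test. When two sensors have separate tolerances, no nontrivial unbiased test exists. We ask how much power survives, and whether it can be accumulated when the faulty sensor changes over time. For a gap of $e^{-L}$ standard errors between the hypotheses, we show that the maximin power exceeds the level by $\exp\{-(8G/\pi^3+o(1))L^2\}$, where $G$ is Catalan's constant. We deduce that reliable sequential testing breaks down at gaps of the form $N^{-1/2}\exp(-c\sqrt{\log\log N})$. The critical constant is exactly $c_*=\sqrt{\pi^3/(16G)}$ when the gap is guaranteed at dyadic instants, or on certain sets of density one. It lies in $[c_*,2c_*]$ when the gap is guaranteed at every instant.

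**Index Terms**— Sequential tests, random distortion testing, non-stationary signals, unbiased tests, amoebas

## 1. INTRODUCTION

Wald's sequential test [1] accumulates evidence about two known distributions. Random distortion testing (RDT) [2] needs no signal distribution, since it only asks whether a signal lies within a tolerance of a nominal value. Khanduri, Pastor, Sharma and Varshney [3, 4] developed a sequential version, SeqRDT, for the empirical mean of a non-stationary signal. Their thresholds come from a test that rejects with probability at most $\gamma$ inside the tolerance and at least $\gamma$ outside it. Their guarantees assume that the empirical mean eventually keeps away from the boundary.

Now let two sensors each have their own tolerance. The system is faulty when at least one of them is out of tolerance, and non-stationarity allows this to be a different sensor at different times. The tolerance region has corners, and Lehmann [5] showed that a corner leaves only trivial unbiased tests (see also [6]). This obstruction is qualitative: it does not say how much power a small gap between the hypotheses restores. On the positive side, confidence sequences for running means [7, 8] can be applied sensor by sensor, but they need a gap of order $\sqrt{\log\log N/N}$ after $N$ samples.

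We determine the power restored by a small gap, with the sharp constant in the exponent (Theorem 3.6). We then construct a sequential test that works far below the standard error, and signals that defeat all tests when the gap is slightly smaller (Theorem 4.2).

The closest mathematical work concerns polynomials whose sign represents an intersection of two halfspaces. Beigel, Reingold and Spielman [9] built such polynomials from Newman's rational approximants [10], and Sherstov [11] proved that their method gives the optimal degree up to a constant factor. These results suggest the order $L^2$ of our exponent but do not give its constant. We obtain the constant from a resultant of two Blaschke products in one direction, and from the Passare–Rullgård inequality for amoebas [12] in the other. All proofs are given in the Appendix.

## 2. NOTATIONS

The empirical mean of a process $U$ is $\langle U\rangle_N=N^{-1}\sum_{n\le N}U_n$. Let $Z\sim\mathcal N(0,1)$, with density $\varphi$. For $\rho\ge0$, put $Q_{1/2}(\rho,x)=\mathbb P[|\rho+Z|>x]$, and let $\lambda_\gamma(\rho)$ be the solution in $x$ of $Q_{1/2}(\rho,x)=\gamma$. With $G=\sum_{j\ge0}(-1)^j/(2j+1)^2$, set

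$$\kappa=\frac{8G}{\pi^3}\approx0.2363,\qquad c_*=(2\kappa)^{-1/2}\approx1.4545.$$

KL denotes the Kullback–Leibler divergence, and $C$ a positive constant that may change from line to line. Tests may be randomized.

## 3. MATHEMATICAL FORMULATION AND ANALYSIS

We observe $Y_n=\Xi_n+X_n\in\mathbb R^2$, with the $X_n$ iid $\mathcal N(0,I_2)$. The process $\Xi=(\Xi^1,\Xi^2)$ is independent of the process $X$ and otherwise arbitrary. We take the nominal value to be $0$. Given tolerances $\tau_1,\tau_2>0$, define the excess

$$\Gamma_N=\max_{i=1,2}\big(|\langle\Xi^i\rangle_N|-\tau_i\big).$$

For a given $N_0\ge3$, the hypotheses are

$$\mathcal H_0:\ \Gamma_N\le0\ \text{ a.s. for all }N\ge N_0,\qquad \mathcal H_1:\ \Gamma_N>0\ \text{ a.s. for all }N\ge N_0.$$

**Assumption 3.1** We are given $c>0$ and a set $\mathcal S\subset\mathbb N$ that meets $[2^k,2^{k+1})$ for all large $k$. Under $\mathcal H_1$, almost surely,

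$$\Gamma_N\ge\delta_N:=N^{-1/2}\exp\big(-c\sqrt{\log\log N}\big)\quad\text{for all }N\in\mathcal S,\ N\ge N_0.$$

Near a corner, the power function of a useful test, minus its level, must be nonpositive on one quadrant and positive on most of the other three. The next two propositions measure the cost of this sign pattern.

**Proposition 3.2** For every large $L$ there is a real polynomial $P=\sum P_{ab}x^ay^b$, of degree at most $d=O(L\log L)$ in each variable, with $\sum|P_{ab}|=1$ and

$$P\le-\eta\ \text{ on }[0,1]^2,\qquad P\ge\eta\ \text{ on }\{(x,y)\in[-1,1]^2:\min(x,y)\le-e^{-L}\},$$

where $\eta=\exp(-\kappa L^2-CL\log L)$.

**Proposition 3.3** Let $r,L>0$, and let $P$ be a real polynomial with $|P(x,y)|\le1$ for all complex $|x|,|y|\le r$. Suppose that for all $x,y\in[re^{-L},r]$,

$$P(x,y)<0<\min\{P(-x,y),\,P(x,-y),\,P(-x,-y)\}.$$

Then $|P(0,0)|\le e^{-\kappa L^2}$.

Next, we turn the first polynomial into a rule for fusing RDT decisions. Given $L$, take $P$, $d$ and $\eta$ from Proposition 3.2 with parameter $L+2\log L$, so that still $\eta=\exp\{-\kappa L^2+O(L\log L)\}$. Put $\sigma=\sqrt{8d}$ and let $\rho_1,\rho_2\ge1$. Given independent variables $Z^i_j\sim\mathcal N(\mu_i,\sigma^2)$, for $i=1,2$ and $j\le d$, set

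$$W^i_j=\begin{cases}+1&\text{if }|Z^i_j|\le\sigma\lambda_{1/2}(\rho_i/\sigma),\\-1&\text{otherwise.}\end{cases}$$

Draw $(a,b)$ with probability $|P_{ab}|$ and define the *vote*

$$V=\operatorname{sgn}(P_{ab})\prod_{j\le a}W^1_j\prod_{j\le b}W^2_j.\tag{1}$$

**Proposition 3.4** Let $L$ be large. If $|\mu_i|\le\rho_i$ for both $i$, then $\mathbb EV\le-\eta$. If $|\mu_i|\ge\rho_i+e^{-L}$ for some $i$, then $\mathbb EV\ge\eta$.

Conversely, Proposition 3.3 yields nearly indistinguishable priors. The argument is the usual duality between polynomials and moments, as in [13].

**Proposition 3.5** For $L\ge3$, let

$$K_0=[e^{-L},\tfrac12]^2,\qquad K_1=\{(x,y):e^{-L}\le|x|,|y|\le\tfrac12\}\setminus K_0.$$

There are probability measures $\pi_0^L$ on $K_0$ and $\pi_1^L$ on $K_1$ with the following property. For $s_1,s_2\in[-1,1]$, let $\nu_j$ be the law of $(s_1x,s_2y)$ plus independent $\mathcal N(0,I_2)$ noise, where $(x,y)\sim\pi_j^L$. Then

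$$\mathrm{KL}(\nu_1\|\nu_0)\le C\exp\{-2\kappa(L-\log8)^2\}.$$

Together these results settle the fixed-sample problem.

**Theorem 3.6** Fix $\gamma\in(0,1)$ and suppose $N\tau_i^2\ge1$ for $i=1,2$. Consider the tests based on $Y_1,\dots,Y_N$ whose false alarm probability is at most $\gamma$ whenever $\Gamma_N\le0$. Let $\Pi$ be the supremum, over these tests, of the worst-case detection probability under $\Gamma_N\ge e^{-L}/\sqrt N$. As $L\to\infty$, uniformly in $N,\tau_1,\tau_2$,

$$\Pi-\gamma=\exp\Big\{-\frac{8G}{\pi^3}L^2+O(L\log L)\Big\}.$$

Thus a small gap restores some power, but less than any power of the gap. We now accumulate this advantage over time.

## 4. SEQUENTIAL TEST

For $k\ge k_0$, choose $N_k\in\mathcal S\cap[2^k,2^{k+1})$ and put $L_k=c\sqrt{\log\log N_k}$. Let $d_k$ and $\eta_k$ be the parameters of the vote (1) for $L=L_k$. The index $k_0$ acts as a buffer. It is chosen so that, from $k_0$ on, $N_k\ge N_0$, $N_k\tau_i^2\ge1$, and Proposition 3.4 applies.

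The votes need independent inputs, which dithering provides.

**Proposition 4.1** There is a centered Gaussian array $(D^i_{kj})$, independent of $(\Xi,X)$, such that, given $\Xi$, the variables

$$Z^i_{kj}=\sqrt{N_k}\,\langle Y^i\rangle_{N_k}+D^i_{kj},\qquad i=1,2,\quad k\ge k_0,\quad j\le d_k,$$

are independent with laws $\mathcal N(\sqrt{N_k}\langle\Xi^i\rangle_{N_k},\,8d_k)$.

Compute the vote $V_k$ from these variables, with $\rho_i=\tau_i\sqrt{N_k}$ and a fresh draw of $(a,b)$. For $\alpha,\beta\in(0,1/2)$, define

$$\Lambda_k=\prod_{l=k_0}^k\frac{1+\eta_lV_l}{1-\eta_lV_l},\qquad T=\min\{N_k:\Lambda_k\notin(\beta,1/\alpha)\}.\tag{2}$$

The test decides $\mathcal H_1$ at the upper threshold and $\mathcal H_0$ at the lower one. Write $P_{FA}$ and $P_{MD}$ for the probabilities of false alarm and missed detection. We can now state the main sequential result.

**Theorem 4.2** Consider the signals that satisfy Assumption 3.1.

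(i) If $c<c_*$, the test (2) stops almost surely under both hypotheses, with $P_{FA}\le\alpha$ and $P_{MD}\le\beta$ for every signal.

(ii) Let $c>c_*$, and suppose that $[2^k,2^{k+1})\setminus\mathcal S$ contains at least $2^k/\log k$ consecutive integers for all large $k$. Then there are a signal under $\mathcal H_0$, a signal under $\mathcal H_1$ and $p>0$ for which every almost surely terminating test has $P_{FA}+P_{MD}\ge p$.

(iii) If $c>2c_*$, the conclusion of (ii) holds for every $\mathcal S$, including $\mathcal S=\mathbb N$.

The condition in (ii) holds for $\mathcal S=\{2^k:k\ge1\}$. It also holds for the set of density one obtained by deleting $\lceil2^k/\log k\rceil$ consecutive integers from each large dyadic block. In these cases $c_*$ is the exact critical constant. Above it, no buffer, however long, drives both errors to zero.

## 5. DISCUSSION

The table compares the gaps that allow arbitrarily small errors.

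| Procedure | Sufficient gap |
|---|---|
| SeqRDT, one sensor [3, 4] | non-vanishing |
| Confidence sequences [7] | $C\sqrt{\log\log N/N}$ |
| One threshold test per sensor, at a large fixed $N$ | $\sqrt N\,\delta_N\to\infty$ |
| Test (2) | $N^{-1/2}e^{-c\sqrt{\log\log N}}$ with $c<c_*$ |

The breakdown in Theorem 4.2 requires the faulty sensor to change. For a single sensor, the calculation in Proposition 3.4, with $d=1$ and the threshold placed at mid-gap, gives a vote with $\eta_k=e^{-L_k}/C$. Then $\sum\eta_k^2=\infty$ for every $c$. If one unknown sensor supplies the gap at all instants of $\mathcal S$, form $\Lambda_k$ for each sensor and reject at a large fixed $k$ when either exceeds $1$. By (7) below, both errors tend to zero.

These results describe what is possible in principle. The test (2) gains very little per dyadic block, and we make no claim that its sample size is practical.

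## 6. CONCLUSION AND FUTURE WORK

We found the sharp exponent of the power that survives at a corner of the tolerance region, and the resulting limit on sequential testing of non-stationary signals. Three questions remain open: the case $c=c_*$, the position of the critical constant within $[c_*,2c_*]$ when $\mathcal S=\mathbb N$, and the constant for three or more sensors.

## APPENDIX: PROOFS

### A. Proof of Proposition 3.2

**Step 1: a Blaschke product.** For large $\ell$, put

$$h=\frac{\pi^2}{2\ell},\quad m=\Big\lceil\frac{\log\ell}{h}\Big\rceil,\quad b_k=\tanh^2(kh),\quad B(t)=\prod_{k=1}^m\Big(\frac{t+b_k}{1+b_kt}\Big)^2.$$

This is a Newman-type product [10] of degree $d=2m=O(\ell\log\ell)$.

For $t=\tan^2\omega$ with $0\le\omega\le\pi/4$, the $k$th factor of $B(t)$ equals $|\tanh(kh+i\omega)|^4$. The function $u\mapsto|\tanh(u+i\omega)|$ is nondecreasing on $[0,\infty)$. The expansion $\log\coth z=2\sum_{j\text{ odd}}e^{-2jz}/j$ gives

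$$\int_0^\infty\log|\coth(u+i\omega)|\,du=\sum_{j\text{ odd}}\frac{\cos2j\omega}{j^2}=\frac\pi2\Big(\frac\pi4-\omega\Big).$$

Bound the sum over $k$ by this integral and take $\tan\omega=\tanh\psi$, so that $\pi/4-\omega=\arctan e^{-2\psi}$. We obtain

$$-\log B(\tanh^2\psi)\le\frac{4\ell}{\pi}\arctan e^{-2\psi},\qquad\psi\ge0.\tag{3}$$

Since $\int_0^\infty\arctan e^{-2\psi}\,d\psi=G/2$, a second comparison of a sum with an integral gives

$$-2\sum_{k=1}^m\log B(b_k)\le\frac{8\ell}{\pi h}\cdot\frac G2=\kappa\ell^2.\tag{4}$$

If $\psi\ge\frac12\log\ell$, then (3) gives $B(\tanh^2\psi)\ge e^{-4/\pi}>1/4$. If $0\le\psi\le\frac12\log\ell$, we use the identity

$$B(-\tanh^2\psi)=\prod_{1\le|k|\le m}\tanh^2(\psi-kh).$$

At least $\lfloor(\log\ell)/(2h)\rfloor$ nodes $kh$ lie on each side of $\psi$, and the $j$th nearest on each side is within $(j+1)h$. Hence

$$-\log B(-\tanh^2\psi)\ge\frac4h\int_{2h}^{(\log\ell)/2}\log\coth u\,du=\ell-O(\log\ell).$$

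So, with $\theta=\ell^Ce^{-\ell}$, we have $B(0)\le\theta$ and

$$\text{for every }t\in[0,1]:\qquad B(-t)\le\theta\quad\text{or}\quad B(t)>1/4.\tag{5}$$

**Step 2: the curve $(B(t),B(-t))$.** Write $B=p/q$, where $p(t)=\prod(t+b_k)^2$ and $q(t)=\prod(1+b_kt)^2$. Taking resultants in degree $d$, define

$$R(x,y)=\frac{\operatorname{Res}_t\big(p(t)-xq(t),\ p(-t)-yq(-t)\big)}{\operatorname{Res}_t\big(p(t),\ q(-t)\big)}.$$

This real polynomial has degree at most $d$ in each variable.

For $|x|\le1$, the polynomial $p-xq$ has degree exactly $d$. Its roots $t_1,\dots,t_d$ solve $B(t)=x$, so they lie in the closed unit disc, where $q(-t)\neq0$. Therefore

$$R(x,y)=A(x)\prod_{i=1}^d\big(B(-t_i)-y\big).\tag{6}$$

Here $A$ is the resultant of $p(t)-xq(t)$ and $q(-t)$, normalized by $A(0)=1$. It has degree at most $d$ and no zero in the closed unit disc. Thus $A>0$ on $[-1,1]$ and $|A|\le2^d$ on the disc. By (6) and (4),

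$$|R|\le4^d\ \text{ on the closed unit bidisc},\qquad R(0,0)=\prod_kB(b_k)^2\ge e^{-\kappa\ell^2}.$$

Now let $x,y\in[-1,1]$. The nonreal roots come in conjugate pairs and contribute a nonnegative factor to (6). The real roots determine the sign.

- If $x<0$, there are no real roots, so $R\ge0$.
- If $y<0$, every real root contributes a positive factor, so $R\ge0$.
- If $x,y\in(\theta,1/4]$, there is exactly one root $t\in[0,1]$, and it is simple, because $B'>0$ there and $B(0)<x<B(1)$. By (5), its factor $B(-t)-y$ is negative. A negative root $-t$ has $B(-t)=x>\theta$, so its factor $B(t)-y$ is positive by (5). Hence $R\le0$.

**Step 3: a uniform margin.** Let $U_1,U_2$ be uniform on $[1/16,1/8]$ and $U'_1,U'_2$ uniform on $[\theta,2\theta]$, all independent. Put

$$\tilde P(x,y)=\mathbb E\,R(U_1x+U'_1,\ U_2y+U'_2).$$

By Step 2, the integrand is almost surely nonpositive if $(x,y)\in[0,1]^2$. It is almost surely nonnegative if $(x,y)\in[-1,1]^2$ and $\min(x,y)\le-32\theta$. On both sets, $|\tilde P|$ is the mean of $|R|$.

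Let $f$ be a polynomial of degree at most $d$, and $I$ an interval with $\operatorname{dist}(0,I)\le34|I|$. Expanding $f$ in the Legendre polynomials of $I$ gives

$$|f(0)|\le(d+1)^2\,138^d\,\frac1{|I|}\int_I|f|.$$

The variable $U_1x+U'_1$ is conditionally uniform on such an interval: condition on $U_1$ if $|x|\le\theta$, and on $U'_1$ otherwise. Applying this in each variable gives $|\tilde P|\ge C^{-d}R(0,0)$ on both sets.

By Cauchy's estimate, each coefficient of $\tilde P$ has modulus at most $4^d$. Divide $\tilde P$ by the sum of these moduli, and choose $\ell=L+C\log L$ so that $32\theta\le e^{-L}$. ∎

### B. Proof of Proposition 3.3

The Monge–Ampère measure $\mathrm Mf$ of a convex function $f$ assigns to a Borel set the area of its subgradient image. For smooth $f$ it has density $\det D^2f$. We use two known results.

**Passare–Rullgård inequality** ([12]; see also [14, Corollary 2]). For a nonzero polynomial $P$, let $F(u,v)$ be the mean of $\log|P|$ on the torus $|x|=e^u$, $|y|=e^v$. Then $F$ is finite and convex. Moreover, $\mathrm MF$ is at least $\pi^{-2}$ times Lebesgue measure on the *amoeba* of $P$, the set of $(u,v)$ whose torus contains a zero of $P$.

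**Comparison principle** [15, Theorem 1.4.6]. Let $f,g$ be convex and continuous on the closure of a bounded open convex set. If $\mathrm Mf\ge\mathrm Mg$ inside and $f\le g$ on the boundary, then $f\le g$ throughout.

By scaling, take $r=1$. Then $F\le0$ on $(-\infty,0]^2$. By subharmonicity, $F$ is nondecreasing in each variable and $F\ge\log|P(0,0)|$.

We claim that the amoeba contains $[-L,0]^2$. Otherwise, $P$ has no zero on some torus with radii $r_1,r_2\in[e^{-L},1]$. By the argument principle, the number of zeros of $P(\cdot,y)$ in $|x|<r_1$ is then constant on $|y|=r_2$. For $y=\pm r_2$, the nonreal zeros come in pairs. The sign hypothesis therefore makes this number odd at $y=r_2$ and even at $y=-r_2$, a contradiction.

On the square $S=[-\pi/2,\pi/2]^2$, define

$$f(a,b)=\frac{\pi^3}{4L^2}\,F\Big(\frac{2L}\pi|a|-L,\ \frac{2L}\pi|b|-L\Big).$$

This function is nonpositive, and it is convex because $F$ is convex and nondecreasing. By the Passare–Rullgård inequality, $\mathrm Mf$ dominates Lebesgue measure on each open quarter of $S$. It therefore does so on the whole interior of $S$.

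We compare $f$ with

$$g(a,b)=-\int_{|a|}^{\pi/2}\operatorname{arsinh}(\tan s\,\cos b)\,ds.$$

Up to scaling, this is the surface tension of domino tilings [16, 17], but its properties can be checked directly. It is continuous on $S$ by dominated convergence, and it vanishes on the boundary. In the interior,

$$\nabla g=\big(\operatorname{arsinh}(\tan a\cos b),\ \operatorname{arsinh}(\tan b\cos a)\big),$$

$$D^2g=\frac1{\sqrt{1-\sin^2a\sin^2b}}\begin{pmatrix}\cos b/\cos a&-\sin a\sin b\\-\sin a\sin b&\cos a/\cos b\end{pmatrix}.$$

So $g$ is convex and $\det D^2g=1$. Also $g(0,0)=-\int_0^\infty w\,dw/\cosh w=-2G$. The comparison principle gives $f(0,0)\le-2G$, and hence

$$\log|P(0,0)|\le F(-L,-L)\le-\frac{8G}{\pi^3}L^2.\qquad∎$$

### C. Proof of Proposition 3.4

Put $x_i=\mathbb EW^i_j$. By independence, $\mathbb EV=P(x_1,x_2)$. With $m_0=\rho_i/\sigma$ and $\lambda=\lambda_{1/2}(m_0)$,

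$$x_i=1-2Q_{1/2}(|\mu_i|/\sigma,\lambda).$$

This is decreasing in $|\mu_i|$ and vanishes at $|\mu_i|=\rho_i$, which proves the first claim.

As the median of $|m_0+Z|$, the threshold satisfies $\max(m_0,1/2)\le\lambda\le m_0+1$. Since $m_0\ge1/\sigma$, for $m\in[m_0,m_0+1]$ we have

$$\partial_mQ_{1/2}(m,\lambda)=\varphi(\lambda-m)(1-e^{-2\lambda m})\ge\varphi(1)(1-e^{-1/\sigma}).$$

Hence $|\mu_i|\ge\rho_i+e^{-L}$ implies $x_i\le-e^{-L}/(C\sigma^2)$. As $\sigma^2=O(L\log L)$, this is at most $-e^{-L}/L^2$ for large $L$. Proposition 3.2 gives the second claim. ∎

### D. Proof of Proposition 3.5

The moment sequences $(\int x^ay^b\,d\pi)_{a,b\ge0}$ of the probability measures on $K_j$ form a compact convex subset of $\ell^2$. Choose $\pi_0^L,\pi_1^L$ attaining the distance $\Delta$ between these two sets.

Suppose $\Delta>0$. The unit vector joining the closest points is the coefficient sequence of a real power series $f$ with $\min_{K_1}f-\max_{K_0}f\ge\Delta$. On the bidisc of radius $1/2$ the series converges uniformly, and its truncations are bounded by $4/3$, by Cauchy–Schwarz. Truncating and subtracting a constant gives a real polynomial $P$ with

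$$|P|\le3\ \text{ on this bidisc},\qquad P\le-\Delta/3\ \text{ on }K_0,\qquad P\ge\Delta/3\ \text{ on }K_1.$$

Apply Proposition 3.3 to $P(e^{-L}+x,e^{-L}+y)/3$, with $r=1/4$ and parameter $L-\log8$. This yields

$$\Delta\le9\exp\{-\kappa(L-\log8)^2\},$$

which also holds trivially if $\Delta=0$.

The density of $\nu_j$ relative to $\mathcal N(0,I_2)$ at $z$ is $\int g_z\,d\pi^L_j$, where

$$g_z(x,y)=\exp\{s_1xz_1+s_2yz_2-(s_1^2x^2+s_2^2y^2)/2\}.$$

Put $w(z)=e^{|z_1|+|z_2|+1}$. On the unit torus $|g_z|\le w(z)$, so by Parseval the Taylor coefficients of $g_z$ have $\ell^2$ norm at most $w(z)$. The two densities thus differ by at most $\Delta w(z)$. On $K_0$ we have $g_z\ge1/w(z)$. Therefore

$$\mathrm{KL}(\nu_1\|\nu_0)\le\chi^2(\nu_1\|\nu_0)\le\Delta^2\int w^3\,d\mathcal N(0,I_2)=C\Delta^2.\qquad∎$$

### E. Proof of Theorem 3.6

For the lower bound, repeat $\sqrt N\langle Y^i\rangle_N$ exactly $d$ times and add Gaussian dither of covariance $8dI_d-\mathbf 1\mathbf 1^\top$, independently for each sensor. Given $\Xi$, this produces the inputs of (1), with $\rho_i=\tau_i\sqrt N$. Reject with probability $\gamma+\min(\gamma,1-\gamma)V$. Proposition 3.4 shows that this test has level $\gamma$ and that $\Pi-\gamma\ge\min(\gamma,1-\gamma)\,\eta$.

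For the upper bound, use the constant signals $\Xi_n=(\tau_1,\tau_2)-(x,y)/\sqrt N$ with $(x,y)\sim\pi^L_j$. They satisfy $\Gamma_N\le0$ for $j=0$ and $\Gamma_N\ge e^{-L}/\sqrt N$ for $j=1$. The sample mean is sufficient for these signals. Proposition 3.5 and Pinsker's inequality give $\Pi-\gamma\le Ce^{-\kappa(L-\log8)^2}$. ∎

### F. Proof of Proposition 4.1

For each sensor, the variables $\sqrt{N_k}\langle X^i\rangle_{N_k}$ have covariance $\Sigma$ with $\Sigma_{kk}=1$ and $0\le\Sigma_{kl}\le2^{-(|k-l|-1)/2}$ for $k\ne l$. Every row sum is less than $8$. For any finitely supported array $(u_{kj})$,

$$\sum_{k,j,l,j'}u_{kj}u_{lj'}\Sigma_{kl}\le8\sum_k\Big(\sum_{j\le d_k}u_{kj}\Big)^2\le\sum_{k,j}8d_ku_{kj}^2.$$

Thus the kernel $8d_k\mathbf 1_{\{(k,j)=(l,j')\}}-\Sigma_{kl}$ is positive semidefinite. Take $D^1,D^2$ independent with this covariance. ∎

### G. Proof of Theorem 4.2

**Part (i).** Condition on $\Xi$. The votes are then independent, with $\mathbb EV_k\le-\eta_k$ under $\mathcal H_0$ and $\mathbb EV_k\ge\eta_k$ under $\mathcal H_1$.

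The $k$th factor in (2) is increasing in $V_k\in\{-1,1\}$. When $\mathbb EV_k=-\eta_k$, it has mean $1$ and its square root has mean $\sqrt{1-\eta_k^2}$. Hence under $\mathcal H_0$ the process $\Lambda$ is a nonnegative supermartingale, and

$$\mathbb E\sqrt{\Lambda_k}\le\prod_{l=k_0}^k\sqrt{1-\eta_l^2}.\tag{7}$$

Under $\mathcal H_1$ the same statements hold for $1/\Lambda$. Ville's maximal inequality gives $P_{FA}\le\alpha$ and $P_{MD}\le\beta$.

Since $L_k^2=c^2\log k+O(1)$, we have $\eta_k^2=k^{-2\kappa c^2+o(1)}$. For $c<c_*$ the series $\sum\eta_k^2$ diverges. By (7) and Markov's inequality, $\mathbb P[T>N_k]\to0$ under both hypotheses.

**A reduction for (ii) and (iii).** A *bump* is a nonzero, nonnegative, finitely supported function $\phi$ on $\{0,1,2,\dots\}$ whose increments have $\ell^2$ norm $s_\phi\le1$. We assign to each sensor a family of bumps whose increments have disjoint supports. All bumps vanish for $N\le2^{k_1-1}$, where $k_1$ is a large even integer. With random amplitudes $z_\phi\in[-1,1]$, define the signal by

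$$N\langle\Xi^i\rangle_N=\tau_iN-\sum_{\phi\text{ on sensor }i}z_\phi\,\phi(N).\tag{8}$$

Project the sequence $(Y^i_n-\tau_i)_n$ on the normalized increments of each bump. This gives the variables $-s_\phi z_\phi$ in iid standard Gaussian noise. The rest of the observation is independent noise, so it suffices to compare the laws of these projections.

In both constructions below, the sum in (8) is $O(\sqrt N)$. Positive amplitudes therefore give a signal under $\mathcal H_0$ once $k_1$ is large. Put

$$g_N=\max_i\big(N\langle\Xi^i\rangle_N-\tau_iN\big)\le N\Gamma_N.$$

We will find a prior with positive amplitudes and a second prior such that:

- (a) the two observation laws are within $1/2$ in total variation;
- (b) under the second prior, beyond a deterministic instant, $g_N\ge0$ for all $N$ and $g_N\ge N\delta_N$ for all $N\in\mathcal S$.

This is enough. Under the second prior, add a large constant to the first signal sample of both sensors. This raises every $g_N$ by that constant, so $\mathcal H_1$ and Assumption 3.1 hold from $N_0$ on. Since $Y_1$ is Gaussian and independent of the later samples, the observation law is replaced by an equivalent one. By (a), the two final laws are not mutually singular. Their total variation distance is thus $1-p$ with $p>0$, and every terminating test has $P_{FA}+P_{MD}\ge p$.

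For a constant $c'>c_*$ chosen below, write $\ell_k=c'\sqrt{\log k}$ and $\pi_{j,k}=\pi_j^{\ell_k}$. The bounds of Proposition 3.5 are then $\varepsilon_k=k^{-2\kappa c'^2+o(1)}$, which are summable. We take $k_1$ so large that $\sum_{k\ge k_1}\varepsilon_k\le1/8$.

**Part (ii).** Choose $c'\in(c_*,c)$ and put $w_k=\lfloor2^k/(3\log k)\rfloor$. For $k\ge k_1$, choose an integer $t_k$ such that $[t_k-w_k,t_k+w_k]$ lies in $[2^k,2^{k+1})$ and avoids $\mathcal S$.

Let $\phi_k$ be the trapezoid of height $\sqrt{w_k/2}$ that rises from zero on $[t_k,t_k+w_k]$ and returns to zero on $[t_{k+1}-w_k,t_{k+1}]$. Its increments have norm $1$. Place it on both sensors. Under the $j$th prior ($j=0,1$), draw its two amplitudes from $\pi_{j,k}$, independently over $k$.

Proposition 3.5 and Pinsker's inequality give (a). Under $\pi_{1,k}$, one of the two amplitudes is at most $-e^{-\ell_k}$, so $g_N\ge e^{-\ell_k}\phi_k(N)\ge0$ on $[t_k,t_{k+1}]$. Any $N\in\mathcal S$ in this interval lies on the plateau and satisfies $2^k\le N<2^{k+2}$. For such $N$,

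$$\frac{g_N}{N\delta_N}\ge\frac{e^{(c-c')\sqrt{\log k}}}{C\sqrt{\log k}}\longrightarrow\infty.$$

This proves (b).

**Part (iii).** Here the gap must persist while the fault passes from one sensor to the other. Choose $c'\in(c_*,c/2)$. For $k\ge k_1$, let $\phi_k$ be the trapezoid of height $2^{k/2}/3$ that rises on $[2^{k-1},3\cdot2^{k-2}]$ and falls on $[3\cdot2^k,2^{k+2}]$. Its increments have squared norm $5/9$. Place it on sensor 1 for odd $k$ and on sensor 2 for even $k$, with amplitude $z_k$. Increments on the same sensor have disjoint supports.

On $[2^k,2^{k+1}]$, with $k>k_1$, one sensor carries only $\phi_k$, at full height. The other carries only $\phi_{k-1}$ and $\phi_{k+1}$, and at each instant at least one of these is at full height. Suppose that

$$|z_k|\ge e^{-2\ell_k}\ \text{ for all }k,\quad\text{and no two consecutive amplitudes are positive.}\tag{9}$$

Then either $z_k<0$, or both $z_{k-1}<0$ and $z_{k+1}<0$. In both cases $g_N\ge2^{(k-1)/2}e^{-2\ell_{k+1}}/3$ on $[2^k,2^{k+1}]$. Since $2c'<c$, this gives (b).

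To obtain (9), write $z_k=a_kb_k$. Group the $a$'s into pairs $(a_k,a_{k+1})$ with $k$ even, and the $b$'s into pairs $(b_k,b_{k+1})$ with $k$ odd. Set $b_{k_1}=1$. Consider three priors.

- **A.** All pairs are independent, and the pair starting at $k$ has law $\pi_{0,k}$.
- **B.** As in A, except that the $a$-pairs have laws $\pi_{1,k}$.
- **C.** The $a$-pairs are as in B. Given them, the $b$-pairs are independent. The pair $(b_k,b_{k+1})$ has law $\pi_{1,k}$ if $a_k,a_{k+1}>0$, and law $\pi_{0,k}$ otherwise.

Under A, all amplitudes are positive. Under C, a factor $b_k$ can be negative only where $a_k$ is positive, so $a_k<0$ implies $z_k<0$. Each $a$-pair contains a negative entry, so $z_k$ and $z_{k+1}$ are not both positive when $k$ is even. When $k$ is odd, either one of $a_k,a_{k+1}$ is negative, or both are positive and one of $b_k,b_{k+1}$ is negative. Finally, each factor of $z_k$ has modulus at least $e^{-\ell_k}$. Thus C satisfies (9).

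Compare the observation laws under B and A conditionally on all the $b$'s, and those under C and B conditionally on all the $a$'s. In each comparison the conditioning variables have the same law on both sides, and the conditional experiment is a product over pairs. The conditioning factors are absorbed into $s_1,s_2$ in Proposition 3.5. By convexity, each of the two divergences is at most $\sum_{k\ge k_1}\varepsilon_k\le1/8$. Pinsker's inequality and the triangle inequality give (a) for the priors A and C. ∎
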